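\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dind}{\Delta^{\mathrm{ind}}}
\newcommand{\Dpool}{\Delta^{\mathrm{pool}}}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip in Networks with Nested Communities:\\ The Value of Cluster Heads}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a source and $n$ nodes that are arranged in nested communities, with any number of levels and with communities of equal size within each level. Nodes push updates to one another, and the instantaneous rate of the updates that leave a community is limited by a budget that depends on its level. The budget is either divided evenly among the members or pooled, so that a \emph{cluster head} can carry it. For all sizes, budgets and source rates, we determine the least average \emph{version age} over all adaptive protocols up to universal constant factors. With divided budgets, it is given by one scalar convolution equation and is attained by symmetric fixed-rate gossip. With pooled budgets, it is given by an explicit integral and is attained by a fixed hierarchy of heads. We deduce that pooling reduces the optimal age by a factor of at most $O\big((\log n)^{-3/4}\,4^{\sqrt{\log_2 n}}\big)$, and that this order is attained. Finally, for a fixed infinite hierarchy with fixed rates, we give necessary and sufficient conditions for $O(\log n)$ version age with and without heads.
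\end{abstract}

\section{Introduction}

The age of information \cite{Kaul12} measures how old the knowledge of a receiver is. When the source changes only at discrete moments, it is natural to count the changes that the receiver has missed. This count is the \emph{version age} \cite{Yates21,Abolhassani21}. Yates \cite{Yates21} analyzed it in networks whose nodes gossip at Poisson times, and found that it grows as $\log n$ in a fully connected network of $n$ nodes. How the age depends on weaker forms of connectivity has been a main question since then \cite{Survey}.

Buyukates, Bastopcu and Ulukus \cite{Buyukates21} raised this question for networks with community structure. They served each community through a cluster head, and obtained ages $O(\sqrt n)$, $O(n^{1/3})$ and $O(\log n)$ for disconnected, ring and fully connected communities. Reference \cite{Buyukates22} adds links among the heads, and reaches $O(n^{1/(2h)})$ with $h$ levels of rings. Reference \cite{Maranzatto24} identifies the age with a first-passage time, and finds its order for uniform gossip on any graph up to factors that depend on the maximum degree. These results evaluate given networks. They leave open what age a community structure forces on \emph{every} protocol, and how much is gained by having heads at all.

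In this work, we answer both questions for nested communities with equal sizes $1=k_0<k_1<\dots<k_h=n$ at the successive levels. Any node may push updates to any other, but the instantaneous rate of the updates leaving a level-$\ell$ community is limited to $\Lambda_\ell$ per member. Under \emph{individual} budgets, each node obeys this limit, so nobody can send on behalf of a community. Under \emph{pooled} budgets, only the total $k_\ell\Lambda_\ell$ of each community is limited, which permits cluster heads. The source changes at rate $\lambda_e$ and sends updates at rate $\lambda_s$.

Our main result, Theorem~\ref{thm:ind}, is that the least age under individual budgets is of order $\lambda_e\tau$, where $\lambda_s\tau W(\tau)=n$ and
\begin{align}\label{eq:W}
W(t)=\min_{0\le \ell\le h}\Big\{k_\ell+\Lambda_\ell\int_0^t W(s)W(t-s)\,ds\Big\},
\end{align}
with $\Lambda_h=0$. The constants do not depend on the sizes, the rates or the depth $h$. Independence of $h$ is the main difficulty, since a constant loss at each level would compound exponentially. We overcome it with a comparison of expected passage times that loses nothing on the lower levels when a level is added. Theorem~\ref{thm:pool} gives the corresponding law for pooled budgets. In both cases, fixed rates are within a universal constant of any adaptive protocol.

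The two laws determine the value of cluster heads in this model. Heads improve the age by a factor of at most $O\big((\log n)^{-3/4}4^{\sqrt{\log_2 n}}\big)$, and a binary hierarchy attains this order. Thus, they never change a polynomial exponent, but they can save more than any power of $\log n$. For a fixed infinite hierarchy with fixed rates, logarithmic age is possible with heads if and only if $\inf_\ell k_\ell\Lambda_\ell>0$, and without heads if and only if
\begin{align}\label{eq:series}
\sum_{\ell\ge1}\frac{\log(\Lambda_{\ell-1}/\Lambda_\ell)}{\log k_\ell}<\infty .
\end{align}

The closest work outside the age literature concerns the spread of a single item by long jumps in Euclidean space, as in spatial gossip \cite{Kempe01}. Hallatschek and Fisher \cite{Hallatschek14} proposed a convolution equation like (\ref{eq:W}) as an approximation. For power-law jumps, they solved it by Laplace's method, including the marginal case, and outlined proofs in one dimension. Chatterjee and Dey \cite{Chatterjee16} proved the growth exponents on $\mathbb Z^d$, using a convolution inequality for the mean growth and a doubling construction that goes back to \cite{Biskup04}. They also showed that an integral analogue of (\ref{eq:series}), which appears in \cite{Trapman10} as well, suffices for exponential growth. Our converse under individual budgets and our analysis of (\ref{eq:W}) build on these ideas. What we add is that (\ref{eq:W}) is accurate up to universal constants for arbitrary nested budgets, that (\ref{eq:series}) is necessary, and the sharp comparison with cluster heads.

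\section{System Model and the Age Metric}

There is a source and a set of $n\ge2$ nodes. For $\ell=0,\dots,h$, the nodes are partitioned into level-$\ell$ communities of $k_\ell$ nodes each, where $1=k_0<\dots<k_h=n$. For $\ell\ge1$, each level-$\ell$ community is a union of level-$(\ell-1)$ communities, which we call its children. We write $C_\ell(i)$ for the level-$\ell$ community of node $i$.

The version $N_s(t)$ at the source is a rate $\lambda_e$ Poisson process. A transmission has one receiver, which keeps the newer of its own version and that of the sender. If node $i$ holds version $N_i(t)$, its version age is $\Delta_i(t)=N_s(t)-N_i(t)$.

A \emph{protocol} specifies the intensity $\lambda_{ij}(t)$ of the transmissions from each node $i$ to each node $j$. It also specifies the intensities from the source, whose sum is at most $\lambda_s$. No two transmissions are simultaneous. The intensities are predictable with respect to a filtration $(\mathcal F_t)$ that contains the history of the whole network. We even let $\mathcal F_0$ contain the entire path of $N_s$. Thus, centralized and age-aware protocols are allowed.

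The budgets are $\Lambda_0\ge\dots\ge\Lambda_{h-1}>0$, and we put $\Lambda_h=0$. A protocol obeys the \emph{individual} budgets if
\begin{align}\label{eq:ind}
\sum_{j\notin C_\ell(i)}\lambda_{ij}(t)\le\Lambda_\ell
\end{align}
for all $i$, $\ell$ and $t$. It obeys the \emph{pooled} budgets if
\begin{align}\label{eq:pool}
\sum_{i\in C}\sum_{j\notin C}\lambda_{ij}(t)\le b_\ell\triangleq k_\ell\Lambda_\ell
\end{align}
for all $\ell$, all level-$\ell$ communities $C$, and all $t$. Note that (\ref{eq:ind}) implies (\ref{eq:pool}), and that they coincide for $\ell=0$. Hence, a head transmits no faster than an ordinary node may. Both conditions limit instantaneous intensities, so an unused budget cannot be saved for later.

The average version age of a protocol is
\begin{align*}
\Delta=\liminf_{t\to\infty}\frac1n\sum_i\E[\Delta_i(t)].
\end{align*}
We denote its infimum under (\ref{eq:ind}) by $\Dind$, and its infimum under (\ref{eq:pool}) by $\Dpool$.

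For fixed rates, we use the following consequence of \cite[Thm.~2]{Maranzatto24}. Give each directed link, including those from the source, an independent exponential delay with the rate of that link. Let $T_i$ be the least total delay of a path from the source to $i$. Then
\begin{align}\label{eq:fpp}
\lim_{t\to\infty}\E[\Delta_i(t)]=\lambda_e\E[T_i].
\end{align}

Logarithms are natural unless a base is shown, and $\asymp$ means equality up to constant factors. We write $(U*V)(t)=\int_0^tU(s)V(t-s)\,ds$. For a nondecreasing $L$, we write $(U*dL)(t)=\int_{[0,t]}U(t-s)\,dL(s)$, with $L(0-)=0$.

\section{Version Age with Nested Community Structure}\label{sec:age}

In this section, we find $\Dind$ and $\Dpool$ up to universal constants. We begin with two facts that serve both cases.

Let $F(t,y)$ be nondecreasing and uniformly Lipschitz in $y$. A bounded measurable $U\ge0$ on $[0,t_0]$ is a \emph{subsolution} if $U\le F(t,U*U)$, and a \emph{supersolution} if $U\ge F(t,U*U)$.

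\begin{lemma}\label{lem:comp}
A subsolution is at most a supersolution. The same holds for linear equations $U=U_0+w*U$ with bounded $w\ge0$.
\end{lemma}

\begin{Proof}
For a subsolution $U_1$ and a supersolution $U_2$, we have $(U_1-U_2)^+\le \kappa\,(U_1+U_2)*(U_1-U_2)^+$, where $\kappa$ is the Lipschitz constant. Gronwall's inequality gives $(U_1-U_2)^+=0$. The linear case is identical.
\end{Proof}

If $f\ge0$ is bounded, nondecreasing and Lipschitz, then iteration from $0$ yields a continuous nondecreasing solution of $U=f(U*U)$. It is unique by Lemma~\ref{lem:comp}.

Next, fix a protocol. For a node $x$ and a bounded stopping time $\sigma$, let $R_\ell(x,\sigma,t)$ consist of $x$ and the nodes reached from $x$ by a chain of transmissions that stays in $C_\ell(x)$ and occurs at increasing times in $(\sigma,\sigma+t]$. Let $V_\ell(t)$ be the least constant with
\begin{align*}
\E\big[\,|R_\ell(x,\sigma,t)|\;\big|\;\mathcal F_\sigma\big]\le V_\ell(t)\quad\text{a.s. for all }x,\sigma .
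\end{align*}
Then $V_\ell$ is nondecreasing and $V_\ell\le k_\ell$. We put $V=V_h$.

\begin{lemma}\label{lem:reach}
For $\ell<\ell'$, we have
\begin{align}
V_{\ell'}&\le V_\ell+\Lambda_\ell\,V_\ell*V_{\ell'} &&\text{under (\ref{eq:ind})},\label{eq:Vind}\\
V_{\ell'}&\le V_\ell+b_\ell\,(1*V_{\ell'}) &&\text{under (\ref{eq:pool})}.\label{eq:Vpool}
\end{align}
In both cases, for every $t>0$,
\begin{align}\label{eq:agelow}
\Delta\ge\lambda_e t\,\big(1-\lambda_s tV(t)/n\big).
\end{align}
\end{lemma}

\begin{Proof}
A chain counted in $R_{\ell'}(x,\sigma,t)$ either stays in $C_\ell(x)$ or leaves it for the first time at some moment $\sigma+s$. In the second case, the sender belongs to $R_\ell(x,\sigma,s-)$. Given $\mathcal F_\sigma$, the expected intensity of such transmissions is at most $\Lambda_\ell V_\ell(s)$ under (\ref{eq:ind}), and at most $b_\ell$ under (\ref{eq:pool}).

Each such transmission occurs at a stopping time, at which its receiver and the remaining time $t-s$ are known. By rounding $t-s$ up to a fine grid, we see that the expected number of nodes reached through it is at most the right limit of $V_{\ell'}$ at $t-s$. This limit equals $V_{\ell'}(t-s)$ for almost every $s$. Integrating against the intensity gives (\ref{eq:Vind}) and (\ref{eq:Vpool}).

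Likewise, for $t'\ge t$ and given $\mathcal F_0$, the source transmissions in $(t'-t,t']$ reach at most $\lambda_stV(t)$ nodes in expectation by time $t'$. Every other node has age at least $N_s(t')-N_s(t'-t)$. This variable is $\mathcal F_0$-measurable with mean $\lambda_et$, which gives (\ref{eq:agelow}).
\end{Proof}

\subsection{Version Age in Networks without Cluster Heads}

Let $f(y)=\min_{0\le\ell\le h}(k_\ell+\Lambda_\ell y)$, so that (\ref{eq:W}) reads $W=f(W*W)$. We have $1\le W\le n$, and there is a unique $\tau>0$ with
\begin{align}\label{eq:tau}
\lambda_s\tau W(\tau)=n .
\end{align}

We first describe the protocol. Group the levels $0,\dots,h-1$ by the value of $\lfloor\log_8\Lambda_\ell\rfloor$, and number the groups $1,\dots,d$ from the bottom. If $\ell$ is the last level of group $i$, put
\begin{align*}
K_i=k_{\ell+1},\qquad r_i=\tfrac12\,8^{\lfloor\log_8\Lambda_\ell\rfloor}.
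\end{align*}
Also put $K_0=1$ and $r_{d+1}=0$. Then $K_d=n$, $r_{i+1}\le r_i/8$, and $2r_i\le\Lambda_\ell<16r_i$ for every $\ell$ in group $i$.

In \emph{layered gossip}, the source updates each node at rate $\lambda_s/n$. In addition, for each $i$, every node updates every other member of its community of size $K_i$ at rate $r_i/K_i$. We call these links layer $i$. If $\ell$ is in group $i$, only the layers $j\ge i$ can leave a level-$\ell$ community. Their total rate per node is at most $\frac87r_i\le\Lambda_\ell$, so (\ref{eq:ind}) holds.

To analyze this protocol, we compare communities with deterministic stars. A \emph{profile} is a finite list $0=M_1\le M_2\le\dots\le M_p<\infty$. We identify it with its counting function $v(t)=|\{a:M_a\le t\}|$. Let $B$ be a set of nodes joined by links with symmetric rates, and let $T_B(x,u)$ be the least delay from $x$ to $u$ over these links. We say that $B$ \emph{realizes} $v$ if
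\begin{align}
&\E\min\Big\{c,\ \min_{u\in B}\big(T_B(x,u)+Y_u\big)\Big\}\nonumber\\
&\qquad\qquad\le \E\min\Big\{c,\ \min_{a\le p}\big(M_a+Y_a\big)\Big\}\label{eq:real}
\end{align}
for every $x\in B$, every $c\in(-\infty,\infty]$ and every law on $[0,\infty]$. Here, the $Y$'s are i.i.d.\ with this law and independent of the delays. As the rates are symmetric, (\ref{eq:real}) then also holds with $T_B(u,x)$ in place of $T_B(x,u)$.

The next lemma adds one layer. Its constants affect the new rate and the new volume, but not the delays $M_a$ inherited from the lower layers.

\begin{lemma}\label{lem:layer}
Let $C$ consist of $m\ge2$ blocks of $k$ nodes each, with independent internal delays, and let each block realize $v$. Put $K=mk$, and add an independent link of rate $r/K$ for each ordered pair of nodes. Then there are a profile $v'\ge v$ realized by $C$ and a nondecreasing $L\ge1$ such that, with $P=\frac r4\,(v*v)*dL$,
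\begin{align}
L(t)&\ge\tfrac r4(v*L)(t)&&\text{if }L(t)<m/4,\label{eq:L}\\
v'(t)&\ge\min\{K/5,\,P(t)/2\}&&\text{if }P(t)>k.\label{eq:vnew}
\end{align}
\end{lemma}

\begin{Proof}
Fix $x$, $c$ and the law of the $Y$'s. We regard $Y_u$ as the price of stopping at $u$, and call the minimum on the left of (\ref{eq:real}), formed for $C$, the \emph{cost}. We modify the network in steps, none of which lowers the expected cost. Deleting links and forbidding stops are such steps. First, delete the new links inside the blocks. Declare $\lceil m/2\rceil$ blocks, including that of $x$, to be \emph{relays}, and the other $m'=\lfloor m/2\rfloor$ to be \emph{targets}.

\emph{Freezing a block.} Suppose that a block $B$ can be entered only at one node $x'$, at time $\sigma$. Suppose also that $B$, $x'$ and $\sigma$ were selected without inspecting the internal delays, prices or outgoing links of $B$. Condition on everything except these variables. The cost is
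\begin{align*}
\min\Big\{c',\ \sigma+\min_{u\in B}\big(T_B(x',u)+Y'_u\big)\Big\}.
\end{align*}
Here, $c'$ is the cost without $B$, and $Y'_u$ is the cheaper of stopping at $u$ and of leaving $B$ directly from $u$ and continuing optimally. All nodes of $B$ have independent links of the same rate to the same outside nodes, so the $Y'_u$ are i.i.d.

By (\ref{eq:real}), we may therefore replace $B$ by a star whose leaf $a$ is reached at time $\sigma+M_a$. Each leaf has its own independent price and outgoing links, distributed like those of a node of $B$. We call this step \emph{freezing} $B$.

\emph{Relays.} Delete all links into the block of $x$, and freeze it with $\sigma_1=0$. Suppose that $j<\rho\triangleq\lceil m/4\rceil$ blocks have been frozen, with entry times $\sigma_1,\dots,\sigma_j$. A link of delay $X$ from leaf $a$ of the $i$th star arrives at time $\sigma_i+M_a+X$. Let $\sigma_{j+1}$ be the earliest such arrival in an unfrozen relay. Delete all other links into that relay, and freeze it. Only links from leaves to relays are inspected, so each freezing is legitimate.

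While $j<\rho$, more than $m/4$ relays are unfrozen. By memorylessness, entries occur with intensity at least $\frac r4\sum_{i\le j}v(t-\sigma_i)$. The integral of the intensity up to $\sigma_{j+1}$ has mean $j$. Thus, with $s_i=\E[\sigma_i]$, Jensen's inequality gives
\begin{align}\label{eq:jensen1}
\frac r4\sum_{i\le j}\sum_a(s_{j+1}-s_i-M_a)^+\le j .
\end{align}
Let $L(t)=|\{i\le\rho:s_i\le t\}|$, so that $(v*L)(t)=\sum_{i,a}(t-s_i-M_a)^+$. If $L(t)=j<m/4$, then $t<s_{j+1}$, and (\ref{eq:jensen1}) gives (\ref{eq:L}).

\emph{Targets.} Delete the unfrozen relays and all links leaving the targets. Forbid stops in all stars except the first. In each target $B$, keep only the smallest price $Y_B$, at a node $x_B$. Given everything except the internal delays and incoming links of $B$, the cost is
\begin{align*}
\min\Big\{c',\ Y_B+\min_{u\in B}\big(Y'_u+T_B(u,x_B)\big)\Big\},
\end{align*}
where $Y'_u$ is now the earliest arrival at $u$ from a leaf. These arrivals are i.i.d. By the reversed form of (\ref{eq:real}), we may replace the targets, one at a time, by stars with delays $M_a$ directed toward $x_B$. Let $\zeta_B$ be the resulting arrival time at $x_B$. The cost has become
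\begin{align}\label{eq:cost}
\min\Big\{c,\ \min_a(M_a+Y_a),\ \min_B(\zeta_B+Y_B)\Big\},
\end{align}
and the $\zeta_B$ are independent of the prices.

Sort them as $\zeta_{(1)}\le\zeta_{(2)}\le\cdots$, keep the first $\bar q=\lceil m'/2\rceil\ge m/5$, and put $z_q=\E[\zeta_{(q)}]$. After sorting, the $Y_B$ are still i.i.d.\ and independent of the times. Since (\ref{eq:cost}) is concave in the times, replacing $\zeta_{(q)}$ by $z_q$ does not lower its mean. Each $Y_B$ is a minimum of $k$ independent prices. Hence, $C$ realizes
\begin{align*}
v'=v+kQ,\qquad Q(t)=|\{q\le\bar q:z_q\le t\}|.
\end{align*}
Indeed, this profile does not depend on $x$, $c$ or the law of the prices.

Given the $\sigma_i$, the $\zeta_B$ are independent with tail $e^{-I(t)}$, where
\begin{align*}
I(t)=\frac rK\sum_{i\le\rho}\sum_{a,a'}(t-\sigma_i-M_a-M_{a'})^+ .
\end{align*}
So, the $I(\zeta_B)$ are $m'$ independent unit exponentials. For $q\le\bar q$, we have $m'-q+1>m/4$, and hence $\E[I(\zeta_{(q)})]=\sum_{j=0}^{q-1}\frac1{m'-j}\le\frac{4q}m$. The double sum over $a,a'$ equals $(v*v)(t-\sigma_i)$ and is convex in $t-\sigma_i$. Jensen's inequality therefore gives $P(z_q)\le qk$.

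Finally, let $P(t)>k$. If $Q(t)=\bar q$, then $v'(t)\ge K/5$. Otherwise, $t<z_{Q(t)+1}$, so $P(t)\le(Q(t)+1)k$. This forces $Q(t)\ge1$ and $kQ(t)\ge P(t)/2$, which proves (\ref{eq:vnew}).
\end{Proof}

We now iterate Lemma~\ref{lem:layer}. Put $A=3200$ and $\beta_i=r_i/A$, and let $Z$ solve
\begin{align}\label{eq:Z}
Z=\min_{0\le i\le d}\max\{K_i,\ \beta_{i+1}Z*Z\}.
\end{align}

\begin{lemma}\label{lem:induct}
For $0\le i\le d$, a community of size $K_i$ with layers $1,\dots,i$ realizes a profile that is at least $\frac15\min\{Z,K_i\}$.
\end{lemma}

\begin{Proof}
A single node realizes $v\equiv1$. For the step from $i-1$ to $i$, apply Lemma~\ref{lem:layer} with $k=K_{i-1}$, $K=K_i$ and $r=r_i$. Write $\beta=\beta_i$, $w=\min\{Z,k\}$ and $D=\beta\,w*w$. By induction, $v\ge w/5$. As $v'\ge v$, only the times with $Z(t)>k$ need attention. By (\ref{eq:vnew}), it suffices to prove that at those times
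\begin{align}\label{eq:goal}
P(t)\ge\min\{Z(t),K\}.
\end{align}

We draw two consequences from (\ref{eq:Z}). First,
\begin{align}\label{eq:absorb}
w\ge\min\{k,8D\}.
\end{align}
For $i=1$, this holds because $w=k=1$. For $i\ge2$, every term of the minimum in (\ref{eq:Z}) is at least $\min\{k,\beta_{i-1}Z*Z\}$, and $\beta_{i-1}\ge8\beta$.

Second, $Z\le\beta Z*Z$ wherever $Z>k$, so $Z\le w+\beta Z*Z$ everywhere. The equation $S=w+\beta S*S$ is solved by $S=\sum_{j\ge0}c_j\beta^jw^{*(j+1)}$, where the $c_j$ are the Catalan numbers. The series converges because $w^{*(j+1)}(t)\le k^{j+1}t^j/j!$. Lemma~\ref{lem:comp} gives $Z\le S$, and thus $\beta Z*Z\le S-w$. Since $c_j\le4^{j-1}$ for $j\ge1$, we obtain
\begin{align}\label{eq:Pbar}
Z\le\bar P\triangleq\sum_{j\ge1}4^{j-1}\beta^jw^{*(j+1)}\quad\text{wherever }Z>k .
\end{align}

Let $\bar L$ solve $\bar L=1+4\beta\,w*\bar L$. Expanding it as a series shows that
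\begin{align}\label{eq:ident}
D*d\bar L=\bar P,\qquad w*d\bar L=w+4\bar P .
\end{align}
While $L<m/4$, (\ref{eq:L}) and $L\ge1$ give $2L\ge1+\frac r{40}\,w*(2L)$. As $\frac r{40}\ge4\beta$, Lemma~\ref{lem:comp} shows that $2L\ge\hat L\triangleq\min\{\bar L,m/2\}$ at all times. The function $w*w$ is nondecreasing, so
\begin{align}\label{eq:Phat}
P\ge\frac r{200}(w*w)*d\hat L=16\hat P,\qquad \hat P\triangleq D*d\hat L .
\end{align}

Let $s_0\ge0$ be the time at which $\bar L=m/2$, and fix $t$ with $Z(t)>k$. If $t>s_0$ and $D(t-s_0)>k/8$, then $\hat P(t)\ge\frac m2\cdot\frac k8=\frac K{16}$, and (\ref{eq:goal}) follows from (\ref{eq:Phat}).

Otherwise, (\ref{eq:absorb}) gives $D(t-s)\le w(t-s)/8$ for all $s\in(s_0,t]$. By (\ref{eq:ident}),
\begin{align*}
\bar P(t)\le\hat P(t)+\tfrac18\big(w(t)+4\bar P(t)\big).
\end{align*}
With (\ref{eq:Pbar}) and $w\le Z$, this yields $\hat P(t)\ge\frac38Z(t)$, and (\ref{eq:goal}) follows again.
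\end{Proof}

\begin{theorem}\label{thm:ind}
For every nested structure with equal sizes within each level, and all budgets and source rates,
\begin{align*}
\tfrac14\lambda_e\tau\le\Dind\le C_0\lambda_e\tau ,
\end{align*}
where $\tau$ is given by (\ref{eq:W}) and (\ref{eq:tau}), and $C_0$ is a universal constant. Layered gossip meets the upper bound at every node.
\end{theorem}

\begin{Proof}
For any protocol, (\ref{eq:Vind}) and $V_\ell\le\min\{k_\ell,V\}$ give $V\le f(V*V)$. Thus, $V\le W$ by Lemma~\ref{lem:comp}. The lower bound follows from (\ref{eq:agelow}) with $t=\tau/2$.

For the upper bound, note that the first level $\ell$ of group $i+1$ has $k_\ell=K_i$ and $\Lambda_\ell<16r_{i+1}$. Hence,
\begin{align*}
f(y)\le2\min_{0\le i\le d}\max\{K_i,16r_{i+1}y\}.
\end{align*}
It follows that $2Z(64At)$ is a supersolution of (\ref{eq:W}). By Lemmas~\ref{lem:comp} and~\ref{lem:induct}, the whole network realizes a profile with $v(64A\tau)\ge W(\tau)/10$.

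Apply the reversed form of (\ref{eq:real}) with $c=\infty$, taking the $Y$'s to be the delays of the source links. For every node $i$,
\begin{align*}
\E[T_i]\le64A\tau+\frac n{\lambda_s\,v(64A\tau)}\le(64A+10)\tau .
\end{align*}
By (\ref{eq:fpp}), we may take $C_0=64A+10$.
\end{Proof}

We have not tried to optimize $C_0$. For $h=1$ and fixed rates, $W$ grows exponentially until it reaches $n$, and we recover the $\log n$ scaling of \cite{Yates21}. For $h=2$ and $\Lambda_1\to0$, the growth stops at $k_1$. This gives $n/k_1+\log k_1$, the order found for fully connected clusters in \cite{Buyukates21}.

\subsection{Version Age in Networks with Cluster Heads}

Under pooled budgets, a community can send before most of its members are informed. The quadratic inequality (\ref{eq:Vind}) then gives way to the linear one in (\ref{eq:Vpool}). For $1\le z<n$, let $b(z)=\min\{b_\ell:k_\ell\le z\}$. Define
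\begin{align}\label{eq:Wt}
\widetilde W(t)=\max\Big\{x\in[1,n]:\int_1^x\frac{dz}{z\,b(z)}\le t\Big\},
\end{align}
and let $\tilde\tau$ be the solution of $\lambda_s\tilde\tau\widetilde W(\tilde\tau)=n$.

\begin{lemma}\label{lem:pool}
Under (\ref{eq:pool}), we have $V(t)\le\frac43\widetilde W(12t)$.
\end{lemma}

\begin{Proof}
Call $\ell<h$ a \emph{record} if $b_\ell=b(k_\ell)$. Put $t_\ell=\int_1^{k_\ell}\frac{dz}{zb(z)}$ and $J_\ell(t)=k_\ell e^{b_\ell(12t-t_\ell)/3}$. We claim that $V_\ell\le J_\ell$ for every record. This is clear for $\ell=0$. Suppose that it holds for a record $\ell$. Since $b_\ell(1*J_\ell)\le J_\ell/4$, (\ref{eq:Vpool}) and Lemma~\ref{lem:comp} give
\begin{align}\label{eq:43}
V_{\ell'}\le\tfrac43J_\ell\quad\text{for all }\ell'>\ell .
\end{align}

Let $\ell'$ be the next record, and let $m=k_{\ell'}/k_\ell\ge2$. Then $b_\ell(t_{\ell'}-t_\ell)=\log m$, so
\begin{align*}
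\tfrac43J_\ell(t)=\tfrac43m^{-2/3}\,k_{\ell'}\,e^{b_\ell(12t-t_{\ell'})/3}.
\end{align*}
For $12t\le t_{\ell'}$, this is at most $J_{\ell'}(t)$, because $b_{\ell'}\le b_\ell$. For larger $t$, we have $V_{\ell'}\le k_{\ell'}\le J_{\ell'}$. This proves the claim.

Given $t$, take the last record with $t_\ell\le12t$. Then $\widetilde W(12t)=\min\{n,k_\ell e^{b_\ell(12t-t_\ell)}\}\ge\min\{n,J_\ell(t)\}$, and (\ref{eq:43}) with $\ell'=h$ completes the proof.
\end{Proof}

Next, we construct the heads. Order the nodes so that every community is an interval, and let $x=\widetilde W(\tilde\tau)$. If $x=n$, the whole network forms one \emph{cluster}. Otherwise, let $k_p\le x<k_{p+1}$ and $q=\lfloor x/k_p\rfloor$. Cut each level-$(p+1)$ community into as few clusters as possible, each made of at most $q$ consecutive children. There are at most $2n/(qk_p)\le4n/x$ clusters.

We halve each cluster repeatedly until single nodes remain. A set of $j\ge2$ sibling level-$\ell$ communities has \emph{type} $\ell$, and is split into its first $\lceil j/2\rceil$ communities and the rest. A single community is treated as the union of its children. The \emph{head} of a split set is the last node of its left half, and a single node is its own head.

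The source divides $\lambda_s$ equally among the heads of the clusters. The head of a set of type $\ell$ updates the head of each of its two halves at rate $b(k_\ell)/2$.

\begin{theorem}\label{thm:pool}
For every nested structure with equal sizes within each level, and all budgets and source rates,
\begin{align*}
\tfrac1{14}\lambda_e\tilde\tau\le\Dpool\le10\lambda_e\tilde\tau .
\end{align*}
The construction above meets the upper bound at every node, and at most one member of each community sends out of it.
\end{theorem}

\begin{Proof}
The lower bound follows from Lemma~\ref{lem:pool} and (\ref{eq:agelow}) with $t=\tilde\tau/12$.

Suppose that the head of a set of type $\ell$ sends out of a level-$\ell'$ community $C$. Then $\ell'\le\ell$, so $C$ lies in the left half of that set, and the sender is the last node of $C$. A node heads at most one split set, since the gap after it is cut at most once. Thus, the outgoing rate of $C$ is at most $b(k_\ell)\le b_{\ell'}$, and (\ref{eq:pool}) holds.

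To reach a node, follow the heads of the sets that contain it. The link from the source has mean delay at most $4n/(\lambda_sx)=4\tilde\tau$. For each $\ell$ with $k_\ell<x$, the route meets at most $2\log_2(\min\{x,k_{\ell+1}\}/k_\ell)$ sets of type $\ell$, each with mean delay at most $2/b(k_\ell)$. These delays sum to at most $\frac4{\log2}\int_1^x\frac{dz}{zb(z)}\le6\tilde\tau$. The upper bound now follows from (\ref{eq:fpp}).
\end{Proof}

\section{Scaling Results}

Section~\ref{sec:age} reduces both optimal ages to deterministic quantities. In this section, we evaluate these quantities to compare networks with and without heads.

\subsection{Version Age under Power-Law Budgets}

\begin{theorem}\label{thm:power}
Let $k_\ell=m^\ell$ and, for $\ell<h$, $\Lambda_\ell=\lambda k_\ell^{-a}$. Keep the integer $m\ge2$, the exponent $a>0$ and the rates $\lambda,\lambda_s,\lambda_e$ fixed, and put $\gamma=1-\log_2(1+a)$. As $h\to\infty$, the optimal ages have the following orders, up to constants that depend on these parameters.
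\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{c|c|c}
 & $\Dind$ & $\Dpool$\\ \hline
$0<a<1$ & $(\log n)^{1/\gamma}$ & $\log n$\\
$a=1$ & $(\log n)^{1/4}\,4^{\sqrt{\log_2n}}$ & $\log n$\\
$a>1$ & $n^{1-1/a}$ & $n^{1-1/a}$
\end{tabular}
\end{center}
\end{theorem}

\begin{Proof}
We have $b(z)=\lambda$ for $a\le1$ and $b(z)\asymp z^{1-a}$ for $a>1$. The last column follows from (\ref{eq:Wt}) and Theorem~\ref{thm:pool}.

For $\Dind$, we have $f(y)\asymp\min\{n,\max\{1,y^{1/(1+a)}\}\}$. Suppose that $U$ is positive, continuous and increasing, and that
\begin{align}\label{eq:self}
(U*U)(t)\asymp U(t)^{1+a}\quad\text{for }t\ge t_1 .
\end{align}
The self-convolution of $\kappa U(\eta t)$ is $\kappa^2\eta^{-1}(U*U)(\eta t)$. Taking $\kappa$ large and then $\eta$ large gives a supersolution of (\ref{eq:W}). Taking $\kappa=1/U(t_1)$ and then $\eta$ small gives a subsolution, up to the time at which it reaches $n$. These choices do not depend on $h$. Hence, $\tau$ has the order of the root of $tU(t)=n$.

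We take $U=e^G$, where for large $t$,
\begin{align*}
G(t)&=t^\gamma-\tfrac{1-\gamma/2}{1-a}\log t, &\omega(t)&=t^{1-\gamma/2} &&(a<1),\\
G(t)&=g(\log t), &\omega(t)&=t/\sqrt{\log t} &&(a=1),\\
G(t)&=\tfrac1{a-1}\log t, &\omega(t)&=t &&(a>1),
\end{align*}
with
\begin{align}\label{eq:g}
g(u)=\frac{u^2-u\log u}{4\log2}.
\end{align}
In each case, $G$ is increasing and $-G''\asymp\omega^{-2}$ for large $t$. We extend $G$ back to $0$ along a tangent line, so that it is concave and increasing on $[0,\infty)$.

The function $s\mapsto G(s)+G(t-s)$ is concave and peaks at $t/2$. Its second derivative is of order $-\omega(t)^{-2}$ on $[t/3,2t/3]$, and $\omega(t)\le t$. By concavity, this interval carries at least a third of the convolution. Therefore, for large $t$,
\begin{align}\label{eq:laplace}
(U*U)(t)\asymp\int_{t/3}^{2t/3}\!\!U(s)U(t-s)\,ds\asymp\omega(t)\,U(t/2)^2 .
\end{align}
In all three cases, $(1+a)G(t)=2G(t/2)+\log\omega(t)+O(1)$. For $a=1$, this is the identity $2g(u)-2g(u-\log2)=u-\frac12\log u+O(1)$. Thus, (\ref{eq:self}) holds.

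It remains to solve $tU(t)=n$, which is immediate for $a\ne1$. For $a=1$, completing the square in (\ref{eq:g}) shows that
\begin{align}\label{eq:invert}
g(u)+O(u)=\log n\ \Longrightarrow\ u=\xi+\tfrac12\log \xi+O(1),
\end{align}
where $\xi=2\sqrt{\log2\,\log n}$. Since $e^\xi=4^{\sqrt{\log_2n}}$, Theorem~\ref{thm:ind} gives the result.
\end{Proof}

At $a=1$, every community, whatever its size, may send out as much as one node does. Giving this rate to a head yields logarithmic age, whereas dividing it among the members does not even yield polylogarithmic age.

\subsection{The Largest Gain from Cluster Heads}

We next show that no choice of sizes and budgets favors heads more than $a=1$ does. Let
\begin{align*}
\Gamma(n)=(\log n)^{-3/4}\,4^{\sqrt{\log_2n}} .
\end{align*}

\begin{theorem}\label{thm:gain}
There is a universal constant $C_1$ such that, for every nested structure with equal sizes within each level, and all budgets and source rates,
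\begin{align*}
\Dpool\le\Dind\le C_1\Gamma(n)\,\Dpool .
\end{align*}
For $k_\ell=2^\ell$ and $\Lambda_\ell=\lambda_s2^{-\ell}$, $\ell<h$, the ratio $\Dind/\Dpool$ is of order $\Gamma(n)$.
\end{theorem}

\begin{Proof}
The first inequality holds because (\ref{eq:ind}) implies (\ref{eq:pool}). The last statement follows from Theorem~\ref{thm:power}. By Theorems~\ref{thm:ind} and~\ref{thm:pool}, it remains to bound $\tau/\tilde\tau$.

Choose the time unit so that $\tilde\tau=1$, and let $x=\widetilde W(1)\le n$. Then $\tau W(\tau)=x$. In particular, $\tau\le x$, so we may assume that $x$ exceeds a large universal constant.

If $k_\ell<x$, then (\ref{eq:Wt}) gives $1\ge\int_{k_\ell}^x\frac{dz}{zb(z)}\ge\frac1{b_\ell}\log\frac x{k_\ell}$. That is, $\Lambda_\ell\ge\frac1{k_\ell}\log\frac x{k_\ell}$. Hence, a function $0<H\le x$ is a subsolution of (\ref{eq:W}) provided that
\begin{align}\label{eq:subsol}
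H^2\le\log(x/H)\,(H*H)\quad\text{wherever }H>1 .
\end{align}

Let $U$ be the function used for $a=1$ above. Let $t_1$ be a large universal constant, and let $u_*$ be the large root of $g(u_*)-\frac54u_*=\log x$. Put $\psi(u)=0$ for $u\le0$, and
\begin{align*}
\psi(u)=\frac54\int_0^u\log\frac{u_*}{u_*-z}\,dz,\qquad0\le u\le u_* .
\end{align*}
Then $\psi$ is nondecreasing and $\psi(u_*)=\frac54u_*$. For $t\le e^{u_*-1}$, define
\begin{align*}
H(t)=U(t)\,e^{-\psi(\log t)}/U(t_1).
\end{align*}

We have $H\le1$ on $[0,t_1]$. Now let $t=e^u\in[t_1,e^{u_*-1}]$ and $\delta=u_*-u\ge1$. Since $g'(z)\ge z/2$ for large $z$,
\begin{align}
\log\frac x{H(t)}&\ge g(u_*)-g(u)-\psi(u_*)+\psi(u)\nonumber\\
&\ge\tfrac14u_*\delta-\tfrac54\delta(1+\log u_*)\ge\tfrac18u_*\delta .\label{eq:gain1}
\end{align}
For $s\in[t/3,2t/3]$, both $\log s$ and $\log(t-s)$ are at most $u-\frac25$. Moreover, $2\psi(u)-2\psi(u-\frac25)\ge\log\frac{u_*}{2\delta}$. Thus, (\ref{eq:self}) and (\ref{eq:laplace}) give, with a universal $\eta>0$,
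\begin{align}\label{eq:gain2}
(H*H)(t)\ge8\eta\,\frac{u_*}\delta\,H(t)^2 .
\end{align}

Multiplying (\ref{eq:gain1}) and (\ref{eq:gain2}), we see that $t\mapsto H(\eta u_*^2t)$ satisfies (\ref{eq:subsol}) up to the time $t_2=e^{u_*-1}/(\eta u_*^2)$. By Lemma~\ref{lem:comp}, and since $g'(z)\le3z/4$ for large $z$,
\begin{align*}
W(t_2)\ge H(e^{u_*-1})\ge x\,e^{-3u_*/4}/U(t_1).
\end{align*}
For large $x$, this gives $t_2W(t_2)\ge x$, and hence $\tau\le t_2$. By (\ref{eq:invert}), $t_2\asymp\Gamma(x)$. Finally, $\Gamma(x)\le\Gamma(n)$, because $\Gamma$ is eventually increasing.
\end{Proof}

\subsection{Conditions for Logarithmic Version Age}

Lastly, we determine which community structures retain the logarithmic age of the fully connected network.

\begin{theorem}\label{thm:log}
Fix $\lambda_e$, $\lambda_s$, and infinite sequences of sizes $k_\ell$ and of positive nonincreasing budgets $\Lambda_\ell$. Consider the network with sizes $k_0,\dots,k_h=n$ and budgets $\Lambda_0,\dots,\Lambda_{h-1}$, and let $h\to\infty$.
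\begin{enumerate}
\item If (\ref{eq:series}) holds, then $\Dind=\Theta(\log n)$. Otherwise, $\Dind/\log n\to\infty$.
\item If $\inf_\ell k_\ell\Lambda_\ell>0$, then $\Dpool=\Theta(\log n)$. Otherwise, $\Dpool/\log n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{Proof}
The second part follows from (\ref{eq:Wt}) and Theorem~\ref{thm:pool}, because $b(z)$ decreases to $\inf_\ell k_\ell\Lambda_\ell$.

For the first part, choose the time unit so that $\Lambda_0=1$. Let $\phi(z)=\log(1/\Lambda_\ell)$ for $k_\ell\le e^z<k_{\ell+1}$, using the infinite sequences. Then $\phi$ is nondecreasing and vanishes on $[0,\log2)$, and the series in (\ref{eq:series}) equals $\int_0^\infty\phi(z)z^{-2}dz$. For all $z\ge0$ and all $h$,
\begin{align}\label{eq:fbounds}
\min\{n,\,e^z,\,e^{-\phi(z)}y\}\le f(y)\le e^z+e^{-\phi(z)}y .
\end{align}

Suppose that the series converges. By monotonicity of $\phi$, we can choose $z_0$ with $\sum_{j\ge1}2^{-j}\phi(2^jz_0)\le z_0/2$. Put $t_0=e^{z_0+\phi(z_0)}$, and
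\begin{align*}
z_{j+1}=2z_j-\phi(2z_j),\qquad t_{j+1}=2t_j+1 .
\end{align*}
Then $2^{j-1}z_0\le z_j\le2^jz_0$ and $t_j\le2^j(t_0+1)$. We have $(W*W)(t_0)\ge t_0$ and $(W*W)(2t+1)\ge W(t)^2$. Thus, (\ref{eq:fbounds}) gives $W(t_j)\ge\min\{n,e^{z_j}\}$ by induction. Hence, $W$ reaches $n$ in time $O(\log n)$, and $\tau=O(\log n)$.

For the lower bounds, we construct a supersolution without assuming convergence. Let $\chi(z)=\min\{\phi(z/2),z/2\}$, which is nondecreasing and vanishes on $[0,1]$. Define $G(t)=16t$ for $t\le1/16$, and for larger $t$ define $G(t)$ by
\begin{align*}
\int_1^{G(t)}\frac{dz}{z-\chi(z)}=\log(16t).
\end{align*}
The right derivative satisfies $G-tG'=\chi(G)$. This quantity is nondecreasing in $t$, so $G$ is concave. Also, $\min\{16t,4\sqrt t\}\le G(t)\le16t$, and in particular $G(t)\ge4\log(1+t)$. Therefore,
\begin{align*}
U(t)\triangleq e^{G(t)}/(1+t)^2\ge e^{G(t)/2}\ge1 .
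\end{align*}

By concavity, for $0\le s\le t$,
\begin{align*}
G(s)+G(t-s)\le2G(t)-tG'(t)\le G(t)+\phi(\log U(t)).
\end{align*}
The self-convolution of $(1+t)^{-2}$ is at most $8(1+t)^{-2}$, so $U*U\le8\,U e^{\phi(\log U)}$. By (\ref{eq:fbounds}), $2U(32t)$ is a supersolution of (\ref{eq:W}). Hence, $W(t)\le2e^{G(32t)}$ for every $h$. This shows that $\tau=\Omega(\log n)$ always, and that $\tau/\log n\to\infty$ if $G(t)/t\to0$.

The ratio $G(t)/t$ has derivative $-\chi(G(t))/t^2$ almost everywhere. If it decreases to a limit $c>0$, then $\int_0^\infty\chi(ct)t^{-2}dt\le16$. As $\chi$ is nondecreasing, this forces $\chi(z)=o(z)$, so $\chi(z)=\phi(z/2)$ for large $z$, and the series converges. Thus, divergence implies $G(t)/t\to0$. Theorem~\ref{thm:ind} completes the proof.
\end{Proof}

Condition (\ref{eq:series}) forces $\Lambda_\ell=k_\ell^{-o(1)}$. Without heads, a community of $k$ nodes must therefore be allowed a total outgoing rate of $k^{1-o(1)}$ if the age is to remain logarithmic. With heads, a constant rate per community is enough.

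\end{document}
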